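# A Sharp Limit on Data-to-Decision Assortment Optimization with Random Revenues

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Cai, Li and Talluri (2023) train a neural choice model on $m$ random assortments of $n$ products, draw the product revenues independently and uniformly from $[a,b]$, and report the ratio of the recommended assortment's revenue to the optimum. We determine the best expected ratio that any method can guarantee in the unconstrained version of this experiment. The guarantee is over all random utility models in which at least half of the customers are willing to buy something. If $m=n^\gamma$, with $\gamma\to\infty$ and $\gamma=n^{o(1)}$, the answer is

$$1-(1+o(1))\,\frac{b-a}{b}\left(\frac{\ln\gamma}{\gamma}\right)^2 .$$

In particular, no polynomial amount of data makes the worst-case loss vanish. The impossibility holds for every design fixed before sales are observed, and even when the true model is exactly a two-layer Gated-Assort-Net with at most $n^2$ hidden units. The matching method always offers a small set of highest-revenue products; it is not computationally efficient. The same formula gives the best revenue guarantee obtainable from a fitted model with Kullback–Leibler error $n^{-\gamma}$. We also construct a network with error at most $\exp(-n^{1/5})$ whose exact optimizer earns less than 79% of the optimum, for revenues in $[10,50]$ and large $n$.

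## 1 Introduction

How much revenue can a firm extract from its sales records? If it collects more records, fits a better model and solves the resulting optimization problem exactly, does the remaining loss go away?

Wang et al. (2023) argue that estimation and optimization should be judged together, and they propose a concrete test. Training assortments are drawn at random, and choices come from an unknown random utility model (RUM). Revenues are then drawn uniformly from $[10,50]$. A method is scored by the *optimality ratio* of its recommendation. Without capacity constraints, their one-layer network averages about 94% on ranking-based data and 90% on mixed-logit data. They divide the loss into the error of the fitted model and the error of the optimizer. Separately, they bound the network's Kullback–Leibler (KL) error on the training distribution.

This paper asks how far any method can go on that test. The random revenues make the question delicate. A hard instance cannot assign high prices to selected products, because preferences are fixed before prices are drawn. On the other hand, the assortments that matter are selected using the prices, and they almost never appear in the data.

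We study unconstrained assortments and RUMs in which at least half of the customers would buy some product. Results 1–3 assume independent uniform revenues on $[a,b]$. Results 1 and 2 are asymptotic, with $\gamma\to\infty$ and $\gamma=n^{o(1)}$.

1. With $n^\gamma$ observations, the smallest worst-case loss in expected optimality ratio is asymptotic to $\frac{b-a}{b}(\ln\gamma/\gamma)^2$ (Theorem 1). No non-adaptive design improves the leading term, even if it is chosen after seeing the revenues.
2. The same expression is the smallest worst-case loss given a predictor with KL error $n^{-\gamma}$. If the predictor is a RUM, it suffices to optimize it subject to offering roughly the top $2(\ln\gamma/\gamma)^2$ fraction of products by revenue (Theorem 2).
3. Without that safeguard, exact optimization of an almost perfectly fitted network can lose a constant fraction of revenue (Theorem 3).
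4. The independence of revenues and preferences is essential. Without it, $\exp(o(\sqrt n))$ random assortments give asymptotically no better guarantee than having no data (Proposition 1).

## 2 Literature Review

### 2.1 Optimization from Choice Data

Farias et al. (2013) and Sturt (2021) study the ranking-based models that are consistent with the sales from a given collection of assortments. Sturt shows that optimizing one such model can be a poor decision. In our setting every nonempty assortment has positive sampling probability, so the obstacle is sample size and not identification.

Dong et al. (2025) give offline guarantees when the data cover an optimal assortment. Han et al. (2025) weaken this to coverage of its products under the multinomial logit model. For the same model, Ahmadnejadsaein et al. (2026) characterize the minimax regret from a few experimental assortments chosen in advance. Yu et al. (2026) design non-adaptive experiments for choice estimation.

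### 2.2 Optimization from Samples and Polynomial Approximation

Two papers are closest to ours. Balkanski et al. (2017) prove that coverage functions, although learnable, cannot be maximized within a constant factor under a cardinality constraint from polynomially many samples. We borrow their use of a random partition and of instances that agree on small sets. Proposition 1 also uses their masking elements.

Chierichetti et al. (2024) prove that assortments of size $\Theta(\sqrt n)$ are necessary and sufficient to predict all choice probabilities of a RUM to small constant error. We build on their connection between RUMs and polynomial approximation of the AND function. Neither paper treats random revenues, and we know of no earlier result that determines even the order of the loss in that setting.

The underlying polynomial problem is approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996; Buhrman et al., 1999). Discrete orthogonal polynomials are an established tool for such problems (Foster and Krasikov, 2000). We derive the estimates we need because the constant in their exponent matters, and we do not claim them as new. Our contribution is the pair of hard choice models, the matching estimator, and the resulting revenue bounds.

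## 3 Problem Setup

The products are $\mathcal N=\{1,\dots,n\}$. The no-purchase option $0$ is always available and earns nothing.

**Choice model.** We represent a RUM $\mathcal M$ as a distribution over ordered lists $\sigma$ of distinct products. A list contains the products that a customer prefers to leaving. The customer buys the first offered product on the list, if there is one. Let $\mathfrak M_n$ be the class of RUMs whose list is nonempty with probability at least $1/2$. This condition keeps the denominator of the optimality ratio away from zero.

**Data.** Following Appendix D of Wang et al. (2023), a training assortment has a uniform size in $\{1,\dots,n\}$ and is uniform given its size. Its distribution is

$$\pi(T)=\frac{1}{n\binom{n}{|T|}},\qquad T\ne\emptyset .$$

The data consist of $m$ independent assortments, each with one customer's choice.

**Revenues.** Fix $0<a<b$. The revenues $\mu_1,\dots,\mu_n$ are independent and uniform on $[a,b]$, and are independent of the model and of these data. Let

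$$\mathrm{Rev}(S)=\sum_{i\in S}\mu_i\,\mathbb P(i\mid S),$$

and let $S^*$ maximize it over all $S\subseteq\mathcal N$.

**Performance.** A rule maps the data and $\mu$ to an assortment $\hat S$, possibly at random. The best guarantee is

$$\rho(n,m)=\sup_{\text{rules}}\ \inf_{\mathcal M\in\mathfrak M_n}\ \mathbb E\left[\frac{\mathrm{Rev}(\hat S)}{\mathrm{Rev}(S^*)}\right].$$

Define $\rho^{\mathrm{na}}(n,m)$ in the same way, but let the rule also choose the $m$ training assortments. It may use $\mu$ and randomization, and it must choose them before observing any sale. Thus $\rho\le\rho^{\mathrm{na}}$.

**Networks.** A two-layer Gated-Assort-Net (GAsN) maps the indicator vector $\mathbf S$ of an assortment to the scores $(W_2(W_1\mathbf S+b_1)^++b_2)^+$. It then applies a softmax over the available options. We put no bound on its weights.

Our asymptotic regime is

$$\gamma\to\infty,\qquad \frac{\ln\gamma}{\ln n}\to0, \tag{1}$$

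and we write

$$\Phi(\gamma)=\frac{b-a}{b}\left(\frac{\ln\gamma}{\gamma}\right)^2 .$$

## 4 The Best Achievable Optimality Ratio

### 4.1 Main Result

**Theorem 1.** *Let $m=n^\gamma$. Along every sequence satisfying (1),*

$$1-\rho(n,m)=(1+o(1))\,\Phi(\gamma)\qquad\text{and}\qquad 1-\rho^{\mathrm{na}}(n,m)=(1+o(1))\,\Phi(\gamma).$$

*Both statements remain true if $\mathfrak M_n$ is restricted to its members that are two-layer GAsNs with at most $n^2$ hidden units.*

The loss therefore persists with a correctly specified network and an exact optimizer. The proof is in Appendices A–C. The theorem also covers polynomial sample sizes.

**Corollary 1.** *For every $\varepsilon>0$ there are $\gamma_0,c>0$ such that both losses lie between $(1-\varepsilon)\Phi(\gamma)$ and $(1+\varepsilon)\Phi(\gamma)$ whenever $\gamma_0\le\gamma\le n^c$. For every fixed $\gamma>0$,*

$$\limsup_{n\to\infty}\rho^{\mathrm{na}}(n,\lceil n^\gamma\rceil)<1 .$$

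*Proof.* If the first claim fails, choose for each integer $j$ a counterexample with $j\le\gamma\le n^{1/j}$. This sequence satisfies (1) and contradicts Theorem 1. The second claim follows because $\rho^{\mathrm{na}}$ is nondecreasing in $m$. ∎

Every fixed loss $\ell>0$ can thus be reached with polynomially many observations. Inverting $\Phi$ shows that the degree of the polynomial must grow as

$$(1+o(1))\sqrt{\frac{b-a}{4b\,\ell}}\ \ln\frac1\ell\qquad(\ell\to0).$$

### 4.2 Where the Formula Comes From

The following outline is only a guide to the proofs.

With $n^\gamma$ observations, one can estimate interactions among about $\gamma$ products. The question that matters is whether a customer finds nothing on offer among her first $t$ choices. Interactions of order $\gamma$ leave the probability of this event uncertain by about $\exp(-\gamma^2/(2t))$.

The seller can insure against this uncertainty by offering the top $\delta$ fraction of products by revenue. The premium is about $(b-a)\delta/2$, because some customers switch to a slightly cheaper product. Revenues are independent of preferences, so a customer passes $t$ positions without meeting one of these products with probability about $e^{-\delta t}$. The uninsured risk is therefore about

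$$\max_t\ \exp\left(-\frac{\gamma^2}{2t}-\delta t\right)=\exp\left(-\gamma\sqrt{2\delta}\right).$$

Premium and risk balance at $\delta\approx2(\ln\gamma/\gamma)^2$. Dividing the premium by $b$ gives $\Phi(\gamma)$.

## 5 Assortment Optimization with a Fitted Model

Corollary 1 of Wang et al. (2023) bounds the expected KL error of a trained network $g$. Under the design $\pi$, this error is

$$\mathrm{KL}_\pi(\mathcal M,g)=\mathbb E_{T\sim\pi}\,\mathrm{KL}\big(\mathbb P(\cdot\mid T)\,\|\,g(\cdot\mid T)\big).$$

Their Section 5 bounds the revenue gap by an unspecified distance between models plus the optimization error. The next two theorems show what can be deduced when only $\mathrm{KL}_\pi$ is controlled.

For fixed $\varepsilon\in(0,1)$, define

$$\delta=2(1+\varepsilon)\left(\frac{\ln\gamma}{\gamma}\right)^2,\qquad H=\{i:\mu_i\ge b-(b-a)\delta\}. \tag{2}$$

**Theorem 2.** *Assume (1). Consider all pairs $(\mathcal M,g)$ in which $\mathcal M\in\mathfrak M_n$, $g$ is a choice model that does not depend on $\mu$, and $\mathrm{KL}_\pi(\mathcal M,g)\le n^{-\gamma}$.*

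*(a) A rule that sees only $g$, $\gamma$ and $\mu$ attains expected optimality ratio at least $1-(1+\varepsilon+o(1))\Phi(\gamma)$, uniformly over these pairs.*

*(b) If $g$ is a RUM, this guarantee is attained by maximizing the revenue predicted by $g$ over the assortments $S\supseteq H$.*

*(c) No rule with these inputs guarantees more than $1-(1-o(1))\Phi(\gamma)$. This holds even when $\mathcal M$ and $g$ are both RUMs and both two-layer GAsNs with at most $n^2$ hidden units.*

In an integer program, the constraint in (b) only fixes some binary variables to one. Omitting it can be expensive.

**Theorem 3.** *For all large $n$ there are $\mathcal M,g\in\mathfrak M_n$, both two-layer GAsNs with at most $n^2$ hidden units, such that $\mathrm{KL}_\pi(\mathcal M,g)\le\exp(-n^{1/5})$ and every exact maximizer of the revenue predicted by $g$ has expected optimality ratio at most*

$$\frac{(a+b)^2}{(a+b)^2+2ab}+o(1).$$

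For $[a,b]=[10,50]$ the fraction is $18/23<0.79$. On the same instance, Theorem 2(b) with $\gamma=\ln n$ gives a ratio tending to one. Both theorems are proved in Appendices B and C.

## 6 Extensions and Discussions

### 6.1 Revenues That Depend on Preferences

The insurance argument uses the independence of revenues and preferences. The next result shows how much that feature of the experiment helps.

**Proposition 1.** *Suppose the worst case is taken jointly over $\mathcal M\in\mathfrak M_n$ and $\mu\in[a,b]^n$, and the training assortments are drawn from $\pi$. If $n\to\infty$ and $\ln m=o(\sqrt n)$, the best guaranteed expected optimality ratio tends to $1/(1+\ln(b/a))$. This ratio can be attained without data.*

The constant is known from revenue-ordered assortments (Berbeglia and Joret, 2020) and from pricing without demand information (Eren and Maglaras, 2010). The point here is that the data do not improve it. For $[10,50]$ it is about $0.38$. The proof is in Appendix D.

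### 6.2 Scope of the Results

Our results are worst-case statements, with no limit on the number of customer types. They are also asymptotic. The experiments of Wang et al. have $\gamma$ between about $2.5$ and $3.5$, so the formula should not be read as a prediction for their tables. The rules in Theorems 1 and 2(a) search over exponentially many assortments, and we make no claim about their running time.

## 7 Conclusion and Future Directions

For general RUMs with independent uniform revenues, we have found the leading term of the smallest worst-case loss in the unconstrained data-to-decision experiment. It decreases only polylogarithmically in the sample size, and no change of architecture, solver or non-adaptive design improves it. Two questions are left open here.

- **Adaptive experiments.** Our lower bound does not apply when assortments can respond to earlier sales. What is the corresponding rate?
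- **Capacity constraints.** A capacity limit may prevent the seller from offering all of $H$. What is the best safeguard then?

## Appendix A. Polynomial Estimates

For integers $k\ge0$ and $t\ge2$, define

$$\eta_k(t)=\min\Big\{\max_{x\in\{1,\dots,t\}}|q(x)|:\ \deg q\le k,\ q(0)=1\Big\}.$$

**Lemma 1.**

*(i) Some polynomial $v$ of degree less than $\lceil\sqrt t\rceil$ satisfies $v(0)=1$ and $\sum_{x=1}^tv(x)^2\le1$.*

*(ii) $\eta_k(t)\le\min\{1,\sqrt2\,e^{-k^2/(2t)}\}$.*

*(iii) If $j=k+\lceil\sqrt t\rceil\le t$, then $\eta_k(t)\ge\exp\big(-\frac{j^2}{2(t-j+1)}\big)$.*

*(iv) If $k^2<t$, then $\eta_k(t)\ge1-\frac{2k^2}{t-k^2}$.*

*(v) If $k<t$, there are distributions $\nu_0,\nu_1$ on $\{0,\dots,t\}$ with equal moments up to order $k$, such that $\nu_0(0)\ge\eta_k(t)$ and $\nu_1(0)=0$.*

*Proof.* For $0\le j<t$, the discrete Chebyshev polynomial $Q_j(x)={}_3F_2(-j,j+1,-x;1,1-t;1)$ has degree $j$. These polynomials are orthogonal on $\{0,\dots,t-1\}$, with

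$$\|Q_j\|^2=\frac{(t+j)!\,(t-j-1)!}{(2j+1)\,(t-1)!^2}$$

(Koekoek et al., 2010, Section 9.5). The Chu–Vandermonde identity gives

$$Q_j(-1)=\frac{(t+j)!\,(t-j-1)!}{t!\,(t-1)!}.$$

Put

$$B_j=\frac{(t+j)!\,(t-j)!}{t!^2}=\prod_{i=1}^j\frac{t+i}{t-i+1}.$$

Then $Q_j(-1)^2/\|Q_j\|^2=B_{j+1}-B_j$. Expand $q(x+1)$ in this basis and apply Cauchy–Schwarz, including its equality case. For $k<t$ this gives

$$\min_{\deg q\le k,\ q(0)=1}\ \sum_{x=1}^tq(x)^2=\frac1{B_{k+1}-1}. \tag{3}$$

The logarithm of the $i$th factor of $B_j$ lies between $\frac{2i-1}{t+1/2}$ and $\frac{2i-1}{t-i+1}$. Hence

$$\frac{j^2}{t+1/2}\le\ln B_j\le\frac{j^2}{t-j+1}. \tag{4}$$

(i) Take $k+1=\lceil\sqrt t\rceil$ in (3). By (4), $B_{k+1}\ge e^{4/5}>2$.

(ii) If $k\ge t$, then $\eta_k(t)=0$. Otherwise the constant polynomial and (3) give

$$\eta_k(t)^2\le\min\{1,(B_{k+1}-1)^{-1}\}\le2/B_{k+1}.$$

Now use (4) and $(k+1)^2/(t+1/2)\ge k^2/t$.

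(iii) Let $q$ attain $\eta_k(t)$, and take $v$ from (i). The product $qv$ has degree less than $j$, equals one at zero, and has sum of squares at most $\eta_k(t)^2$. So $\eta_k(t)^2\ge1/B_j$ by (3), and (4) applies.

(iv) This is the argument of Nisan and Szegedy (1994). Let $q$ attain $\eta_k(t)$ and let $U=\max_{[0,t]}|q|$. Markov's polynomial inequality gives $|q'|\le2k^2U/t$ on $[0,t]$. Since $|q|\le1$ at the integers of this interval, $U\le1+k^2U/t$. Thus $q(0)-q(1)\le2k^2/(t-k^2)$.

(v) Give the polynomials of degree at most $k$ the maximum norm on $\{1,\dots,t\}$. The functional $q\mapsto\eta_k(t)q(0)$ has norm one. By Hahn–Banach there is a function $\psi$ on $\{0,\dots,t\}$ with $\psi(0)=\eta_k(t)$, $\sum_{x\ge1}|\psi(x)|=1$, and $\sum_x\psi(x)q(x)=0$ for all these $q$. Its positive and negative parts each have mass $(1+\eta_k(t))/2\le1$. Normalize them to obtain $\nu_0$ and $\nu_1$. ∎

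## Appendix B. Proofs for the Impossibility Results

### B.1 Two Choice Models

Fix $k<t$ and take $\nu_0,\nu_1$ from Lemma 1(v). Partition $\mathcal N$ into $G$ and $F$, with $|G|=\lfloor n/2\rfloor$. Choose positive masses satisfying

$$\kappa+w+\beta+2\alpha=1,\qquad w\ge\kappa,\qquad \beta a\ge\alpha\,(2-\nu_0(0))\,b. \tag{5}$$

All draws below are independent and uniform, and repeated products are deleted from a list. For $\theta\in\{0,1\}$, the model $\mathcal M_\theta$ has the following customers.

- Mass $\kappa$ has the empty list.
- Mass $w$ lists an endless sequence of draws from $F$.
- Mass $\beta$ lists a single draw from $G$.
- For each $j\in\{0,1\}$, a *test group* of mass $\alpha$ samples $X\sim\nu_j$. Its list starts with $X$ draws from $G$, followed by $t-X$ draws from $F$. If $j=\theta$, the list continues with an endless sequence of draws from $F$. Otherwise it stops.

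Both models belong to $\mathfrak M_n$. They differ only in which test group keeps searching. For an assortment $T$, write

$$x=|T\cap G|/|G|,\qquad y=|T\cap F|/|F|.$$

By symmetry, a purchase from $G$ is uniform on $T\cap G$, and a purchase from $F$ is uniform on $T\cap F$.

**Lemma 2.** *Each $\mathcal M_\theta$ is a two-layer GAsN with at most $n^2$ hidden units.*

*Proof.* Every available option has positive probability. That probability depends only on whether the option is in $G$, in $F$ or equal to $0$, and on the integer

$$u=|T\cap G|+(|G|+1)\,|T\cap F|\in\{0,\dots,n^2\}.$$

This integer is linear in the input. Every function of it is an affine combination of the units $(u-j)^+$, $0\le j<n^2$. Use them to compute the log-probabilities. Add a common constant large enough that the output ReLU changes nothing. ∎

**Lemma 3.** *For every fixed $T$ and a uniformly random partition,*

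$$\mathbb E_G\,\mathrm{KL}\big(\mathbb P_\theta(\cdot\mid T)\,\|\,\mathbb P_{1-\theta}(\cdot\mid T)\big)\le\kappa^{-1}(6t^2/n)^{k+1}.$$

*For every fixed partition, the same bound holds for $\mathrm{KL}_\pi(\mathcal M_\theta,\mathcal M_{1-\theta})$.*

*Proof.* If $y=0$, the choice distributions agree. Suppose $y>0$, and let

$$V_j=\mathbb E_{X\sim\nu_j}\big[(1-x)^X(1-y)^{t-X}\big].$$

This is the probability that test group $j$ finds nothing in its first $t$ draws. The two models differ by a transfer of mass $\alpha|V_0-V_1|$ between buying from $F$ and not buying. Each of these events has probability at least $\kappa$ in both models. Bounding KL by the chi-square divergence gives

$$\mathrm{KL}\le\frac{2\alpha^2}{\kappa}(V_0-V_1)^2\le\frac{(V_0-V_1)^2}{2\kappa}.$$

Consider the polynomial

$$\psi(u)=\sum_{X=0}^t(\nu_0(X)-\nu_1(X))\,u^X(1-y)^{t-X}.$$

The moments match, so its derivatives of orders $0,\dots,k$ vanish at $u=1-y$. Also $|\psi^{(k+1)}|/(k+1)!\le\binom t{k+1}$ on $[0,1]$. Taylor's theorem gives

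$$|V_0-V_1|=|\psi(1-x)|\le\binom t{k+1}|x-y|^{k+1}.$$

We have $x-y=\frac n{|F|}\big(x-\frac{|T|}n\big)$, with $n/|F|\le2$ and $|G|\ge n/3$. Hoeffding's (1963) inequality for sampling without replacement gives $\mathbb P_G(|x-y|\ge u)\le2e^{-nu^2/6}$. Integrating,

$$\mathbb E_G|x-y|^{2k+2}\le2\,(k+1)!\,(6/n)^{k+1}.$$

These bounds prove the first claim. The second follows because $\pi$ is invariant under permutations of the products. ∎

Put $\lambda=\alpha\nu_0(0)$ and $W=w+\lambda$. Let $\bar\mu(S)$ be the mean revenue of the products in $S\cap F$, or zero if there are none. Let $C$ be $\beta+\alpha(2-\nu_0(0))$ times the mean revenue of the products in $G$.

**Lemma 4.** *For every $S$, with $y=|S\cap F|/|F|$,*

$$\mathrm{Rev}_\theta(S)\le\mathrm{Rev}_\theta(S\cup G)=C+\big(W-\theta\lambda(1-y)^t\big)\,\bar\mu(S).$$

*Proof.* Adding $G$ gains at least $\beta a(1-x)$ from the customers who list a single draw from $G$. The only other customers affected are test customers whose first draw lies in $G\setminus S$. Their mass is $\alpha(2-\nu_0(0))(1-x)$, and each loses at most $b$. The inequality follows from (5).

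Once all of $G$ is offered, every test customer with $X\ge1$ buys her first draw. The test customers with $X=0$ have mass $\lambda$ and all belong to group $0$. They keep searching in $\mathcal M_0$ and stop after $t$ draws in $\mathcal M_1$. This gives the formula. ∎

Let $\mathcal E$ be the event that, for every $1\le j\le|F|$, the mean of the $j$ largest revenues in $F$ is within $n^{-1/3}$ of

$$b-\frac{(b-a)j}{2|F|}.$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(\mathcal E)\to1$.

### B.2 Proof for the Lower Bounds on the Loss in Theorems 1 and 2

Fix $\varepsilon\in(0,1)$ and set

$$k=\lceil(1+\varepsilon)\gamma\rceil,\quad t=\Big\lceil\frac{k^2}{2\ln k}\Big\rceil,\quad \kappa=\beta=\frac1{\ln k},\quad \alpha=\frac{\beta a}{2b},\quad y_0=2(1-\varepsilon)\frac{\ln^2k}{k^2}.$$

Let $w$ be the remaining mass. Then (5) holds for large $k$, and $W\to1$. Lemma 1(iii) gives $\lambda\ge k^{-1-o(1)}$. Also $(1-y_0)^t=k^{-1+\varepsilon+o(1)}$. By (1), $k=n^{o(1)}$, so $n^{-1/3}=o(k^{-2})$ and

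$$\kappa^{-1}(6t^2/n)^{k+1}=o(n^{-\gamma}). \tag{6}$$

On $\mathcal E$, every assortment $S$ does badly in one of the two models.

**Case $y>y_0$.** Under $\mathcal M_0$, compare $S$ with $G$ plus the highest-revenue product of $F$. By Lemma 4, $S$ loses at least

$$\Gamma_0=(1-o(1))\,(b-a)y_0/2 .$$

**Case $y\le y_0$.** Under $\mathcal M_1$, the revenue of $S$ is at most $C+(W-\lambda(1-y_0)^t)b$. Offering $G$ and the top $\lceil2y_0|F|\rceil$ products of $F$ earns at least

$$C+\big(W-\lambda(1-y_0)^{2t}\big)(b-2by_0).$$

So $S$ loses at least

$$\Gamma_1=b\lambda\big[(1-y_0)^t-(1-y_0)^{2t}\big]-2by_0\ge k^{-2+\varepsilon-o(1)}.$$

In particular, $\Gamma_0/\Gamma_1\to0$.

Now fix a rule with a non-adaptive design. Draw the partition uniformly, independently of $\mu$ and of the rule's randomness. Let $\mathbf P_\theta$ be the joint law of these variables and the data under $\mathcal M_\theta$. The training assortments are independent of the partition. The chain rule, Lemma 3 and (6) therefore give $\mathrm{KL}(\mathbf P_0\|\mathbf P_1)\to0$. Writing $\hat y=|\hat S\cap F|/|F|$, Pinsker's inequality yields

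$$\mathbf P_0(\mathcal E,\ \hat y>y_0)+\mathbf P_1(\mathcal E,\ \hat y\le y_0)\ge1-o(1).$$

Let $\Gamma$ be the larger of the two expected revenue losses. The left side is at most $\Gamma/\Gamma_0+\Gamma/\Gamma_1$, so $\Gamma\ge(1-o(1))\Gamma_0$. Some fixed partition has at least the average loss. Since the optimal revenue is at most $b$, its expected loss in optimality ratio is at least

$$\frac\Gamma b\ge\left(\frac{1-\varepsilon}{(1+\varepsilon)^2}-o(1)\right)\Phi(\gamma).$$

Letting $\varepsilon\downarrow0$ proves $1-\rho^{\mathrm{na}}\ge(1-o(1))\Phi(\gamma)$. By Lemma 2, only the stated GAsNs were used.

For Theorem 2(c), fix a partition and give the rule $g=\mathcal M_0$. By Lemma 3 and (6), both $(\mathcal M_0,g)$ and $(\mathcal M_1,g)$ are admissible pairs. The rule's inputs are identical in the two cases, so the same argument applies. ∎

### B.3 Proof for Theorem 3

Take $k=\lfloor n^{1/5}\rfloor$, $t=\lceil n^{9/20}\rceil$ and $\kappa=w=1/k$. Choose $\alpha,\beta$ so that (5) holds with equality in its last condition. Let $\mathcal M=\mathcal M_1$ and $g=\mathcal M_0$. Since $6t^2/n=O(n^{-1/10})$, Lemma 3 gives the KL bound for large $n$. Lemma 2 gives the network representations.

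By Lemma 1(iv), $\nu_0(0)\to1$. Hence

$$\alpha,\ \lambda,\ W\to\frac a{2a+b},\qquad \beta\to\frac b{2a+b},\qquad C\to\frac{(a+b)^2}{2(2a+b)}\ \text{ in probability}.$$

Revenues are distinct almost surely. By Lemma 4, every maximizer of $\mathrm{Rev}_0$ therefore contains exactly one product of $F$. Since $t/|F|\to0$, its true revenue is at most $C+o(1)$.

On $\mathcal E$, offering $G$ and the top $\lceil|F|/\sqrt t\rceil$ products of $F$ earns $C+Wb-o(1)$. Substitute the limits above. The ratio is bounded by one, so the bound passes to its expectation. ∎

## Appendix C. Proofs for the Guarantees

Fix $\varepsilon\in(0,1)$, and let $\delta$ and $H$ be as in (2). Each product belongs to $H$ independently with probability $\delta$. All estimates in this appendix are uniform over the choice models.

### C.1 The Cost of Offering $H$

**Lemma 5.** *For every $\mathcal M\in\mathfrak M_n$,*

$$\mathbb E\left[1-\frac{\mathrm{Rev}(S^*\cup H)}{\mathrm{Rev}(S^*)}\right]\le\frac{(b-a)\delta/2}{b-(b-a)\delta}=(1+\varepsilon+o(1))\,\Phi(\gamma).$$

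*Proof.* Condition on the set $H$. Let $u$ be the probability that a list meets $H$, and let $j(\sigma)$ be its first product in $H$. If $u=0$, there is no loss. A customer whose choice changes when $H$ is added switches to $j(\sigma)$. Thus, simultaneously for all $S$,

$$\mathrm{Rev}(S)-\mathrm{Rev}(S\cup H)\le\mathbb E_\sigma\big[(b-\mu_{j(\sigma)})\,\mathbf 1\{\sigma\text{ meets }H\}\big].$$

The right side has conditional mean $u(b-a)\delta/2$. Moreover, $\mathrm{Rev}(S^*)\ge\mathrm{Rev}(H)\ge u(b-(b-a)\delta)$. Divide and average. ∎

### C.2 A Surrogate for Revenue

For a product $i$ on a list $\sigma$, let $A_i$ be the set of products that precede it. Then

$$\mathrm{Rev}(S)=\mathbb E_\sigma\sum_{i\in S\cap\sigma}\mu_i\,\mathbf 1\{A_i\cap S=\emptyset\}.$$

We replace the indicator by a polynomial of low degree, selected according to the approximate size of $A_i$. Set

$$\xi=\frac\varepsilon{100},\quad D=\Big\lceil\frac{3\ln\gamma}\delta\Big\rceil,\quad N=\Big\lceil\frac{10\gamma\ln\gamma}{\xi^2}\Big\rceil,\quad z=e^{-1/D},$$

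$$k=\lfloor(1-\xi)\gamma\rfloor,\qquad d=\lfloor(1-2\xi)\gamma\rfloor,\qquad r=\lceil\sqrt\gamma\rceil .$$

Take $v$ from Lemma 1(i) with $t=2D$. Since $D$ has order $\gamma^2/\ln\gamma$, for large $\gamma$ we have

$$d+2\deg v+r\le k\le\xi D-1,\qquad 12D\le\gamma^2 .$$

For integers $0\le l\le N$ and $s\ge0$, define the binomial weights

$$\phi_l(s)=\binom Nl(1-z^s)^l\,z^{s(N-l)}.$$

Let $t_l$ be the largest integer $t\le2D$ with $1-z^t\le l/N+\xi$. Since $1-z^t\le t/D$, we have $t_l\ge\lfloor\xi D\rfloor\ge k$. Let $q_l$ attain $\eta_d(t_l)$, and put

$$P_l(x)=v(x)^2q_l(x),\qquad h(y)=\prod_{j=1}^r\Big(1-\frac yj\Big).$$

The surrogate is defined by

$$f_S(A)=h(|A\cap H|)\sum_{l\le3N/4}\phi_l(|A|)\,P_l(|A\cap S|),\qquad \widetilde{\mathrm{Rev}}(S)=\mathbb E_\sigma\sum_{i\in S\cap\sigma}\mu_if_S(A_i).$$

We will use a crude growth bound. Since $|P_l|\le1$ on $\{0,\dots,k\}$, Newton's forward difference formula gives

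$$|P_l(x)|\le\sum_{j\le\deg P_l}2^j\binom xj\le(2x+1)^{\deg P_l}$$

for integers $x\ge0$. Also $|h(y)|\le(y+1)^r$. Therefore

$$|h(y)P_l(x)|\le(2s+1)^k\qquad\text{for integers }0\le x,y\le s. \tag{7}$$

**Lemma 6.** *For every RUM that does not depend on $\mu$,*

$$\mathbb E_\mu\max_{S\supseteq H}\big|\widetilde{\mathrm{Rev}}(S)-\mathrm{Rev}(S)\big|=o(\gamma^{-2}).$$

*Proof.* By the triangle inequality, it suffices to prove a uniform bound for a single list $\sigma$.

Append an endless sequence of fictitious products to $\sigma$, each placed in $H$ independently with probability $\delta$. They serve only to define two variables. Let $\tau$ be the number of entries before the first member of $H$, and let $Y$ count the members of $H$ among the first $2D$ entries. Then $\mathbb P(\tau=s)=\delta(1-\delta)^s$ and $Y\sim\mathrm{Bin}(2D,\delta)$.

Call $l$ *typical for* $s$ if $|l/N-(1-z^s)|\le\xi$. We need three facts.

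1. The atypical indices have total weight at most $2e^{-2N\xi^2}\le2\gamma^{-20\gamma}$, by Hoeffding's inequality.
2. If $s\le D$, every typical index is at most $3N/4$, because $1-e^{-1}+\xi<3/4$.
3. If $l\le3N/4$ is typical for $s$, then $s\le t_l\le s+15\xi D$. Indeed, $z^s\ge1/5$, so $s\le2D$ and hence $s\le t_l$. Also $z^s-z^{t_l}\le2\xi$, while $1-z^t$ has derivative at least $e^{-2}/D$ on $[0,2D]$.

Fix $S\supseteq H$. For $i\in S\cap\sigma$, write $s=|A_i|$, $x=|A_i\cap S|$ and $y=|A_i\cap H|$. Distinct products $i$ have distinct values of $s$ and distinct values of $x$. We bound the sum over $i$ of $|f_S(A_i)-\mathbf 1\{x=0\}|$ in three parts.

*The term with $x=0$.* Here $y=0$, so $s\le\tau$ and $f_S(A_i)=\sum_{l\le3N/4}\phi_l(s)\in[0,1]$. By facts 1 and 2, the error is at most $\mathbf 1\{\tau>D\}+2\gamma^{-20\gamma}$.

*Atypical indices in the terms with $x\ge1$.* Group the positions into blocks $6Dj\le s<6D(j+1)$, $j\ge0$. In block $j$, the bound (7) is at most $\gamma^{2\gamma}e^{kj}$. For $j=0$, use fact 1. For $j\ge1$, use

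$$\sum_{l\le3N/4}\phi_l(s)\le2^Nz^{sN/4}\le e^{-3Nj/4}.$$

Since $k\le N/4$, the total contribution is at most

$$6D\,\gamma^{2\gamma}\Big(2\gamma^{-20\gamma}+\sum_{j\ge1}e^{-Nj/2}\Big)\le\gamma^{-\gamma}.$$

*Typical indices in the terms with $x\ge1$.* By fact 3, $1\le x\le s\le t_l\le2D$, so $|q_l(x)|\le\eta_d(t_l)$. If $y=0$, then $s\le\tau$, and Lemma 1(ii) gives

$$|h(y)P_l(x)|\le v(x)^2\,\sqrt2\exp\Big(-\frac{d^2}{2(\tau+15\xi D)}\Big).$$

If $1\le y\le r$, then $h(y)=0$. If $y>r$, then $|h(y)|=\binom{y-1}r\le\binom Y{r+1}$, and so $|h(y)P_l(x)|\le v(x)^2\binom Y{r+1}$. The weights $\phi_l(s)$ sum to at most one. Each value of $x$ occurs at most once, and $\sum_{x=1}^{2D}v(x)^2\le1$.

Combining the three parts, the revenue error for every $S\supseteq H$ is at most $b$ times

$$\mathbf 1\{\tau>D\}+\binom Y{r+1}+\sqrt2\exp\Big(-\frac{d^2}{2(\tau+15\xi D)}\Big)+2\gamma^{-\gamma}. \tag{8}$$

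It remains to take expectations. First, $\mathbb P(\tau>D)\le e^{-\delta D}\le\gamma^{-3}$. Second, because $D\delta=O(\ln\gamma)$ and $r\ge\sqrt\gamma$,

$$\mathbb E\binom Y{r+1}\le\frac{(2D\delta)^{r+1}}{(r+1)!}=o(\gamma^{-2}).$$

Third, the arithmetic–geometric mean inequality gives, for every $s\ge0$,

$$\delta s+\frac{d^2}{2(s+15\xi D)}\ge d\sqrt{2\delta}-15\xi D\delta=\big(2(1-2\xi)\sqrt{1+\varepsilon}-45\xi+o(1)\big)\ln\gamma .$$

For large $\gamma$ this is at least $(2+\varepsilon/4)\ln\gamma$. Splitting at $\tau=D$, the third term of (8) has mean at most

$$\sqrt2\,\big(\delta(D+1)\gamma^{-2-\varepsilon/4}+\gamma^{-3}\big)=o(\gamma^{-2}).\qquad∎$$

### C.3 Estimating the Surrogate

**Lemma 7.** *Assume (1). There is a number $\Lambda=n^{o(\gamma)}$ with the following property. For every $\mu$ and $S$, there is a function $Z_S(i,T)$, not depending on the model, such that every RUM satisfies*

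$$\mathbb E_{T\sim\pi}\sum_i\mathbb P(i\mid T)\,Z_S(i,T)=\widetilde{\mathrm{Rev}}(S),$$

*and*

$$|Z_S|\le\Lambda n^{k+1},\qquad \mathbb E_{T\sim\pi}\sum_iZ_S(i,T)^2\le\Lambda^2n^{k+2}.$$

*Proof.* For $l\le3N/4$, expand $\phi_l(s)$ in the powers $z^{us}$. Only $1\le u\le N$ occur. The absolute values of the coefficients, over all these $l$, sum to at most $3^N$. Put $p_u=1-z^u\ge1/(2D)$.

The function $A\mapsto h(|A\cap H|)P_l(|A\cap S|)$ is a polynomial of degree at most $k$ in the indicator vector of $A$. By Möbius inversion and (7), its multilinear coefficients have absolute value at most $(4k+2)^k$. Hence

$$f_S(A)=\sum_{u=1}^N(1-p_u)^{|A|}\sum_{J\subseteq A,\ |J|\le k}c_u(J),\qquad |c_u(J)|\le3^N(4k+2)^k, \tag{9}$$

where the coefficients depend on $S$ and $H$.

Let $\pi_p(T)=p^{|T|}(1-p)^{n-|T|}$ and $T_j=\mathbf 1\{j\in T\}$. For nonempty $T$ we have $\pi_p(T)/\pi(T)\le n$. Set $Z_S(i,T)=0$ for $i\notin S$, including $i=0$. For $i\in S$, set

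$$Z_S(i,T)=\mu_i\sum_{u=1}^N\frac{\pi_{p_u}(T)}{\pi(T)}\sum_{J\subseteq\mathcal N\setminus\{i\},\ |J|\le k}\frac{c_u(J)}{p_u^{|J|+1}}\prod_{j\in J}(p_u-T_j).$$

A customer whose list contains $i$ buys it exactly when $T_i\prod_{j\in A_i}(1-T_j)=1$. Under $\pi_p$ the coordinates of $T$ are independent, so for $i\notin J$,

$$\mathbb E_{\pi_p}\Big[T_i\prod_{j\in A_i}(1-T_j)\prod_{j\in J}(p-T_j)\Big]=p^{|J|+1}(1-p)^{|A_i|}\,\mathbf 1\{J\subseteq A_i\}.$$

The empty assortment contributes nothing to this expectation. Together with (9), this proves the formula for the mean.

Take $\Lambda=bN3^N(4k+2)^k(2D)^{k+1}$. Then $\ln\Lambda=O(\gamma\ln\gamma)=o(\gamma\ln n)$. There are at most $n^k$ sets $J$, which gives the bound on $|Z_S|$.

The products $\prod_{j\in J}(p-T_j)$ are orthogonal under $\pi_p$ and have norm at most one. For any function $Q$ we also have $\mathbb E_\pi[(\pi_p/\pi)^2Q^2]\le n\,\mathbb E_{\pi_p}Q^2$. The triangle inequality over $u$ now gives $\mathbb E_\pi Z_S(i,T)^2\le\Lambda^2n^{k+1}$. Sum over $i$. ∎

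### C.4 Proof for Theorem 1 and Theorem 2(a), (b)

Suppose an estimate $\hat R$ satisfies

$$\mathbb E\max_{S\supseteq H}|\hat R(S)-\mathrm{Rev}(S)|=o(\gamma^{-2}). \tag{10}$$

Let $\hat S$ maximize $\hat R$ over $S\supseteq H$. Then $\mathrm{Rev}(S^*\cup H)-\mathrm{Rev}(\hat S)$ is at most twice the maximum in (10). Also $\mathrm{Rev}(S^*)\ge\mathrm{Rev}(\mathcal N)\ge a/2$. By Lemma 5, the expected loss in optimality ratio is at most $(1+\varepsilon+o(1))\Phi(\gamma)$. It remains to establish (10) in each setting.

**Theorem 1.** Let $\hat R(S)$ be the average of $Z_S$ over the $m$ observations. Condition on $\mu$. Bernstein's inequality, a union bound over the $2^n$ assortments, and Lemma 7 give

$$\mathbb E\max_S|\hat R(S)-\widetilde{\mathrm{Rev}}(S)|=O\Big(\Lambda\sqrt{\frac{n^{k+3}}m}+\frac{\Lambda n^{k+2}}m\Big)\le n^{-\xi\gamma/2+o(\gamma)}=o(\gamma^{-2}).$$

With Lemma 6, this proves (10). Since $\varepsilon$ was arbitrary, $1-\rho\le(1+o(1))\Phi(\gamma)$. Appendix B.2 and the inequality $\rho\le\rho^{\mathrm{na}}$ complete the proof.

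**Theorem 2(a).** Let

$$\hat R_g(S)=\mathbb E_{T\sim\pi}\sum_ig(i\mid T)\,Z_S(i,T).$$

By Cauchy–Schwarz, Pinsker's inequality and Lemma 7, for every $S$,

$$|\hat R_g(S)-\widetilde{\mathrm{Rev}}(S)|\le\Lambda n^{k/2+1}\sqrt{2\,\mathrm{KL}_\pi(\mathcal M,g)}\le n^{-\xi\gamma/2+o(\gamma)}.$$

Lemma 6 again gives (10).

**Theorem 2(b).** If $g$ is a RUM, Lemma 7 shows that $\hat R_g$ is the surrogate of $g$ itself. By Lemma 6 applied to $g$, the expected maximum difference over $S\supseteq H$ between $\hat R_g$ and the revenue predicted by $g$ is $o(\gamma^{-2})$. The predicted revenue therefore also satisfies (10). ∎

## Appendix D. Proof for Proposition 1

**A rule without data.** Put $K=1+\ln(b/a)$. Draw a threshold $\vartheta\in[a,b]$ with $\mathbb P(\vartheta\le u)=(1+\ln(u/a))/K$, and offer every product whose revenue is at least $\vartheta$. If the largest revenue on a customer's list is $u$, her expected payment is at least $\mathbb E[\vartheta\,\mathbf 1\{\vartheta\le u\}]=u/K$. She pays at most $u$ under any assortment, so the ratio is at least $1/K$.

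**The converse.** Fix an integer $L\ge1$. For $0\le j\le L$, form a block $C_j$ of $t=\lfloor n/(2L+2)\rfloor$ products with revenue $r_j=a(b/a)^{j/L}$. The remaining products, at least $n/2$ of them, are *masks* and have revenue $a$. Choose $k=o(\sqrt n)$ with $m2^{-k}\to0$. Take $\nu_0,\nu_1$ from Lemma 1(v). By Lemma 1(iv), $\nu_0(0)\to1$.

Fix an order of all products that starts with the masks and continues with $C_0,\dots,C_L$. In model $\theta\in\{0,\dots,L\}$, every list follows this order. It contains all masks and a uniform subset of size $X_j$ from each block $C_j$. The blocks are sampled independently, with $X_j\sim\nu_1$ for $j\le\theta$ and $X_j\sim\nu_0$ for $j>\theta$.

A set $I\subseteq C_j$ is on the list with probability $\mathbb E\binom{X_j}{|I|}/\binom t{|I|}$. For $|I|\le k$, this does not depend on $\theta$. By inclusion–exclusion, all the models agree on assortments of size at most $k$. They also agree on any assortment that contains a mask. A uniform assortment of any size above $k$ avoids the masks with probability at most $2^{-k}$. Hence the laws of the data are within total variation distance $m2^{-k}=o(1)$ of one another.

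Let $u_j(S)$ be the probability, in model $L$, of a purchase at revenue $r_j$. Then $\sum_ju_j(S)\le1$ and

$$\mathrm{Rev}_\theta(S)\le\sum_{j\le\theta}r_ju_j(S)+bL(1-\nu_0(0)).$$

Offering $C_\theta$ earns $r_\theta$ in model $\theta$. Suppose a rule guarantees the ratio $c$, and let $\bar u_j$ be the mean of $u_j(\hat S)$ when the data come from model $L$. Then, for every $\theta$,

$$c\,r_\theta\le\sum_{j\le\theta}r_j\bar u_j+o(1).$$

Multiply by $1/r_\theta-1/r_{\theta+1}$, with $1/r_{L+1}=0$, and sum over $\theta$. This gives

$$c\,\big[1+L\big(1-(a/b)^{1/L}\big)\big]\le\sum_j\bar u_j+o(1)\le1+o(1).$$

Let $n\to\infty$ and then $L\to\infty$. The bracket tends to $K$. ∎
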